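# Labeled Times Unlabeled: The Price of the Model-X Assumption in Goodness-of-Fit Testing for Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of a classifier $\hat\eta$ to the true conditional probability $\eta$ can be assessed through the tolerance hypothesis

$$H_0:\ \mathbb E\big[D_f(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X)))\big]\le\tau .$$

A model-X test of $H_0$ may use the law of the features, and its level is guaranteed only when that law is correct. We determine how much data replaces this assumption. For any bounded divergence, every model-X test based on $n$ labeled examples can be converted into a test with finite-sample level under all distributions. Whenever the original test is valid, the new test retains its power against every alternative, up to an arbitrarily small constant. The conversion uses $L$ labeled and $N$ unlabeled examples, for any $n\le L\le n^2$ with $LN\ge Cn^4\log^3 n$, regardless of the dimension. Conversely, for the total variation, KL and chi-squared divergences, and for $N\ge L$, any such conversion requires $LN\ge n^{4-o(1)}$.

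## 1 Introduction

Suppose that a classifier $\hat\eta:\mathcal X\to[0,1]$ has been trained, and that we wish to know how far it is from $\eta(x)=\mathbb P(Y=1\mid X=x)$. Javanmard and Mehrabi [JM22] posed this as the problem of testing $H_0$ and gave two versions of their GRASP test. The distribution-free version is always valid. The model-X version needs the law of $X$, and in their experiments it certifies substantially larger divergences.

The model-X assumption is usually defended on the grounds that unlabeled data are plentiful. But learning a general high-dimensional law in total variation takes exponentially many samples, even under smoothness assumptions. Without such assumptions no sample size suffices. This raises the following question:

*(\*) How many labeled and unlabeled examples are worth as much as exact knowledge of the feature distribution?*

We answer (\*) for the class of all tests of $H_0$. To match every model-X test that uses $n$ labels, the numbers $L$ of labeled examples and $N\ge L$ of unlabeled examples must reach the curve

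$$L\cdot N=n^{4+o(1)},\qquad n\le L\le n^2, \tag{1}$$

and reaching it is enough. With no additional labels, about $n^3$ unlabeled examples replace the assumption. With no unlabeled data, about $n^2$ labels replace it. Between these extremes, doubling the number of labels halves the number of unlabeled examples required. Neither the dimension nor the complexity of the alternatives enters.

### 1.1 Related works

**Goodness-of-fit.** Besides [JM22], tests for black-box classifiers were developed in [ZDY23] and [CL26]. These papers construct and analyze particular procedures. We compare the whole model-X class with the whole distribution-free class.

**Robustness of model-X inference.** For knockoffs and conditional randomization tests [CFJL18], the papers [BCS20, BWBS20] bound the inflation of the error rate by a distance between the true and the working feature laws. Our guarantee needs no such closeness. It has no analogue for general conditional independence testing, where assumption-free tests are powerless [SP20].

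**Algorithms that check their assumptions.** Asking for correctness under all distributions, and for good performance under a designated one, is the idea of testable learning [RV23]. The closest formulation to ours is the distribution-picky testing of [CFHS26], who obtain bounds for several classes of Boolean functions. We give a conversion for arbitrary tests of $H_0$ and price the two kinds of data separately.

**Subsampling.** Estimating the worst-case size of a test from unlabeled data resembles estimating a dense constraint satisfaction problem from a random subinstance. This was done for fixed arity in [AFKK03], and with polynomial dependence on the arity in [BCC+26]. The equivalence of adaptive and oblivious adversaries [BV25] is a related subsampling result with a budget constraint. Our lower bound shows that a certificate built from unlabeled data alone cannot improve on $n^{3-o(1)}$. Attaining (1) therefore requires a way to use labels.

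**Borrowed techniques.** Extracting a predictor from a test is in the spirit of [KL18]. Algorithm 1 combines the Prod update [CMS07] with a virtual queue [YNW17]. Enumerating the labels of a small sample goes back to [AKK99], and absorbing an empirical process into a negative term is familiar from offset complexities [LRS15]. The lower bound uses a birthday consistency check, as in [AIM14], and the standard planted noisy parity distribution.

### 1.2 Summary of contributions and organization

- Section 2 defines the two classes of tests.
- Section 3 gives the conversion (Theorem 3.4). We estimate the size of the given test by maximizing over labelings of the unlabeled sample. To prevent overfitting, a fraction $\rho$ of the labels is forced to follow a fixed *anchor*. We show that about $n^2/\rho$ unlabeled examples then suffice, and that $L$ labels produce an anchor that is harmless for $\rho\asymp L/n^2$.
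- Section 4 gives the matching lower bound (Theorem 4.1). It applies to all distribution-free tests, including those tailored to the correct feature law.

All proofs are in Appendix A.

### 1.3 Notation

The feature space $\mathcal X$ is any standard Borel space, and $\mathcal Z=\mathcal X\times\{0,1\}$. We write $P\otimes\eta$ for the law of $(X,Y)$ when $X\sim P$ and $Y\mid X\sim\mathsf{Bern}(\eta(X))$. We put $Pu=\int u\,dP$ and $\|u\|_P^2=Pu^2$. A function $u$ on $\mathcal Z$ is extended by $u(x,p)=p\,u(x,1)+(1-p)u(x,0)$, and $u[\eta]$ denotes the function $x\mapsto u(x,\eta(x))$. The KL divergence between Bernoulli laws is $\mathrm{kl}(p\|q)$. The unlabeled sample is called the *pool*, and its empirical law is $P_N$. Unnamed positive constants $c,C$ may change from line to line.

## 2 Problem formulation

Let $f$ be convex with $f(1)=0$, and set

$$\ell(x,p)=D_f(\mathsf{Bern}(p)\|\mathsf{Bern}(\hat\eta(x))),\qquad D(P,\eta)=P\,\ell[\eta].$$

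The function $\ell(x,\cdot)$ is convex and nonnegative, and it vanishes at $\hat\eta(x)$. The null hypothesis is $D(P,\eta)\le\tau$.

**Assumption 2.1.** The function $\ell$ is continuous in $p$ and bounded by $1$, and $0<\tau\le1$.

Any bounded $\ell$ can be rescaled to have bound $1$. This covers total variation and Hellinger distance for every classifier. It covers KL and chi-squared divergence when $\hat\eta$ is bounded away from $0$ and $1$.

A test based on $n\ge2$ labeled examples is a measurable function $\phi:\mathcal Z^n\to[0,1]$ giving the probability of rejection. Its power function and its size under the feature law $P$ are

$$F(P,\eta)=\int\phi\,d(P\otimes\eta)^n,\qquad V(P)=\sup\{F(P,\eta):D(P,\eta)\le\tau\}.$$

Symmetrizing $\phi$ does not change $F$, so we take $\phi$ symmetric.

**Definition 2.2.** The test $\phi$ is a *model-X test of level $\alpha$ for $P$* if $V(P)\le\alpha$. A test $\psi$ based on $L$ draws from $P\otimes\eta$ and $N$ further draws from $P$, all independent, is *distribution-free of level $\alpha$* if $\mathbb E_{P,\eta}\psi\le\alpha$ for every pair $(P,\eta)$ with $D(P,\eta)\le\tau$.

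The tolerance constraint can be replaced by a penalty.

**Lemma 2.3.** For all $P$ and $\eta$,

$$F(P,\eta)-\frac n\tau\big(D(P,\eta)-\tau\big)_+\le V(P).$$

The proof is in Section A.1.

## 3 Distribution-free setting

Fix a test $\phi$. Our plan is to run $\phi$ and to report a rejection only if the remaining data certify that $\phi$ can be trusted.

### 3.1 Test statistic

For an anchor $\bar\eta:\mathcal X\to[0,1]$ and a weight $\rho\in(0,1/2]$, define

$$\Psi_\rho(P,\eta;\bar\eta)=F\big(P,(1-\rho)\eta+\rho\bar\eta\big)-\frac n\tau\Big((1-\rho)D(P,\eta)+\rho D(P,\bar\eta)-\tau\Big)_+ .$$

The *anchored size* is $W_\rho(P;\bar\eta)=\sup_\eta\Psi_\rho(P,\eta;\bar\eta)$. By convexity of $\ell$ and Lemma 2.3,

$$W_\rho(P;\bar\eta)\le V(P). \tag{2}$$

Our statistic is $W_\rho(P_N;\bar\eta)$, a maximization over the values of $\eta$ on the pool. The first proposition shows that it does not overfit, whatever the anchor.

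**Proposition 3.1.** For every $P$, $\phi$ and fixed $\bar\eta$,

$$\mathbb E\big(W_\rho(P_N;\bar\eta)-V(P)\big)_+\le C\sqrt{\frac{n^2\log^3(2N)}{\rho N}},$$

where $C$ depends only on $\tau$.

The proof is in Section A.3.

We also need an anchor that does not conceal a false rejection. Mixing it into the true labels must not appreciably lower the rejection probability or violate the tolerance. An arbitrary anchor guarantees this only for $\rho\ll1/n$. We learn a better one from gradients of $F$.

For a batch $B=(Z_0,\dots,Z_{2n})\in\mathcal Z^{2n+1}$, let

$$h(z;B)=n\binom{2n}{n-1}^{-1}\sum_{I\subset\{1,\dots,2n\},\ |I|=n-1}\big\{\phi(z,Z_I)-\phi(Z_0,Z_I)\big\}.$$

Clearly $|h|\le n$. For a law $Q$ on $\mathcal Z$, put $g_Q(z)=\mathbb E\,h(z;B)$ with $B\sim Q^{2n+1}$.

**Lemma 3.2.**

(a) If $Q_t$ is a mixture of finitely many fixed laws with continuously differentiable weights, then $\frac d{dt}\int\phi\,dQ_t^n=\int g_{Q_t}\,d\dot Q_t$.

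(b) If $B\sim Q^{2n+1}$, then $\int\mathbb E\,h(z;B)^2\,Q(dz)\le n/2$.

The proof is in Section A.2.

> **Algorithm 1: Construction of an anchor**
>
> **Input:** a stream of labeled examples, an integer $1\le T\le n^2$, and $\rho\in(0,1/2]$.
>
> Set $q_0\equiv1/2$ and $\lambda_0=0$. For $i=1,\dots,T$:
>
> 1. Let $\eta_i(x)=\arg\min_{p\in[0,1]}\big\{\frac{\lambda_{i-1}}n\ell(x,p)+\mathrm{kl}(p\|q_{i-1}(x))\big\}$.
> 2. Take a fresh feature $X$ from the stream and set $\lambda_i=\big(\lambda_{i-1}+\frac1n(\ell(X,\eta_i(X))-\tau)\big)_+$.
> 3. With probability $1-1/n$, set $q_i=\eta_i$. Otherwise draw $U\sim\mathsf{Unif}[0,1]$ and a fresh batch $B$ from
> $$P\otimes\Big(\eta+\frac\rho T\sum_{j<i}(\eta_j-\eta)+\frac{U\rho}T(\eta_i-\eta)\Big), \tag{3}$$
> and, with $h=h(\cdot\,;B)$, set
> $$q_i(x)=\eta_i(x)\,\frac{2n+h(x,1)}{2n+h(x,\eta_i(x))}.$$
>
> **Output:** $\bar\eta=\frac1T\sum_{i=1}^T\eta_i$.

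Sampling from (3) requires no knowledge of $P$ or $\eta$. Take a fresh example $(X,Y)$ and redraw its label from $\mathsf{Bern}(\eta_j(X))$, with probability $\rho/T$ for each $j<i$ and $U\rho/T$ for $j=i$. Otherwise keep the label. The algorithm consumes at most $4T$ examples in expectation.

**Proposition 3.3.** If $D(P,\eta)\le\tau$, the output of Algorithm 1 satisfies

$$\mathbb E\,\Psi_\rho(P,\eta;\bar\eta)\ge F(P,\eta)-\frac{5n^2\rho}{\tau^2T}.$$

The proof is in Section A.4.

### 3.2 Decision rule

Given $\alpha,\delta\in(0,1)$ and $n\le L\le n^2$, set

$$\zeta=\frac{\alpha\delta}8,\qquad R=\Big\lceil\frac2\zeta\log\frac1\zeta\Big\rceil,\qquad T=\Big\lfloor\frac{\zeta L}{8R}\Big\rfloor,\qquad \rho=\frac{\zeta\tau^2\max(T,n)}{5n^2}.$$

Reserve $n$ labeled examples for $\phi$. If $T\ge n$, run Algorithm 1 independently $R$ times on the other labeled examples to obtain $\bar\eta_1,\dots,\bar\eta_R$. If $T<n$, let all $R$ anchors equal $\hat\eta$. Reject with probability

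$$\psi=\Big(1-\frac\delta2\Big)\,\phi\cdot\mathbb I\{\widehat V\le\alpha+\zeta\},\qquad \widehat V=\max_{r\le R}W_\rho(P_N;\bar\eta_r). \tag{4}$$

If the labeled examples run out, set $\psi=0$.

### 3.3 Size and power of the test

**Theorem 3.4.** Under Assumption 2.1 there is a constant $C_*=C_*(\alpha,\delta,\tau)$ with the following property. Let $\phi$ be any test based on $n$ labeled examples, and suppose that

$$n\le L\le n^2,\qquad LN\ge C_*\,n^4\log^3(2n).$$

Then the test $\psi$ in (4) satisfies:

(a) $\psi$ is distribution-free of level $\alpha$.

(b) For every $P$ for which $\phi$ is a model-X test of level $\alpha$, and for every $\eta$,

$$\mathbb E_{P,\eta}\,\psi\ge F(P,\eta)-\delta .$$

The proof is in Section A.5.

For example, $\phi$ may be model-X GRASP with any fixed score function and with counterfeits drawn from any working law. Part (a) holds however wrong the working law is. Part (b) applies whenever $\phi$ has the right level under the true law, even if the two laws are far apart. If there are no unlabeled data, one can form the pool by discarding labels, so that $O(n^2\log^3n)$ labeled examples suffice.

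## 4 Model-X setting: a matching lower bound

Take $\hat\eta\equiv1/2$, so that $\ell(x,p)=\ell(p)$. Assume that $\ell$ is continuous and $0<\ell(0)<\infty$. Consider the condition

$$\ell(p)\ge\ell(0)\big(1-C_f\,p\log(e/p)\big),\qquad 0<p\le1. \tag{5}$$

It holds with $C_f=4$ for total variation, KL and chi-squared divergence. In these cases $\ell(p)$ equals $|p-\frac12|$, $\mathrm{kl}(p\|\frac12)$ and $(1-2p)^2$, respectively.

**Theorem 4.1.** Fix $\alpha,\delta\in(0,1)$, let $n$ be sufficiently large, and let $n\le L\le N$. Suppose that either

(a) condition (5) holds and $LN\le n^4e^{-C\sqrt{\log n}}$, for a suitable $C=C(f,\alpha)$; or

(b) $N\le n^{2-\epsilon}$, for a fixed $\epsilon>0$.

Then there are a finite set $\mathcal X$ with uniform law $P$, a tolerance $\tau\in[\ell(0)/2,\ell(0))$, and a finite family of alternatives $\{\eta_\theta\}$ such that:

1. Some model-X test of level $\alpha$ for $P$, based on $n$ labeled examples, has power $1$ against every $\eta_\theta$.
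2. Every distribution-free test of level $\alpha$, based on $L$ labeled and $N$ unlabeled examples, has power at most $\alpha+\delta$ against some $(P,\eta_\theta)$.

In case (b), neither $\tau$ nor the separation $D(P,\eta_\theta)-\tau>0$ depends on $n$.

The proof is in Section A.6. Since $\max\ell=\ell(0)$, the rescaled tolerance lies in $[1/2,1]$, where the constant $C_*$ is bounded. Theorems 3.4 and 4.1(a) therefore establish (1).

**Remark 4.2.** The two bounds differ by a factor $e^{O(\sqrt{\log n})}$. Hellinger distance violates (5), so for it we prove sharpness only at the endpoint $L\approx N\approx n^2$, through case (b). The results concern worst-case sample size. Particular tests may be much cheaper to convert, and we do not claim that $\widehat V$ can be computed in polynomial time.

## A Proofs of theorems and lemmas

### A.1 Proof of Lemma 2.3

We may assume $D=D(P,\eta)>\tau$. Put $t=1-\tau/D$ and $\eta'=(1-t)\eta+t\hat\eta$. Convexity gives $D(P,\eta')\le\tau$. Samples of size $n$ from the two laws can be coupled to differ with probability at most $nt$. Hence $F(P,\eta)\le V(P)+nt$, and $t\le(D-\tau)/\tau$. ∎

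### A.2 Proof of Lemma 3.2

We have $g_Q(z)=n\,\mathbb E\phi(z,Z_2,\dots,Z_n)-n\,\mathbb E\phi$. Part (a) follows from the product rule, because $\phi$ is symmetric and $\dot Q_t$ has total mass zero.

For (b), take the Hoeffding decomposition $\phi(Z_1,\dots,Z_n)=\sum_{S}\phi_{|S|}(Z_S)$ under $Q^n$, and let $s_j=\mathbb E\phi_j^2$. Components on different index sets are orthogonal, so $\sum_{j\ge1}\binom njs_j=\mathrm{Var}\,\phi\le1/4$.

A fixed $j$-subset of $\{1,\dots,2n\}$ lies in a uniformly random $I$ with probability $a_j=\binom{n-1}j/\binom{2n}j\le2^{-j}$. For an independent $Z\sim Q$, we thus have

$$h(Z;B)=n\sum_{S\subset\{1,\dots,2n\},\ |S|<n}a_{|S|}\big\{\phi_{|S|+1}(Z,Z_S)-\phi_{|S|+1}(Z_0,Z_S)\big\}.$$

By orthogonality, and since $(j+1)2^{-j}\le1$,

$$\mathbb E\,h(Z;B)^2=2n^2\sum_{j<n}a_j\binom{n-1}js_{j+1}\le2n\sum_{j<n}(j+1)2^{-j}\binom n{j+1}s_{j+1}\le\frac n2.\qquad∎$$

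### A.3 Proof of Proposition 3.1

We first record a symmetrization bound, with the convention $0/0=0$.

**Lemma A.1.** Let $m\ge1$. Let $\mathcal H$ be a family of at most $e^m$ bounded functions that depends on the pool $X_1,\dots,X_N$ only through $(X_i)_{i\in I}$, where $I$ is fixed and $|I|\le m$. Then

$$\mathbb E\max_{u\in\mathcal H}\frac{((P_N-P)u)^2}{(P_N+P)u^2}\le\frac{Cm}N.$$

*Proof.* Let $X_1',\dots,X_N'$ be an independent pool. The map $(a,b)\mapsto a^2/b$ is jointly convex. By Jensen's inequality, replacing $P$ by $P_N'$ in both places can only increase the expectation. The ratio then equals $N^{-1}(\sum_ic_i)^2$, where

$$c_i=\frac{u(X_i)-u(X_i')}{\big(\sum_j\{u(X_j)^2+u(X_j')^2\}\big)^{1/2}},\qquad\sum_ic_i^2\le2.$$

By Cauchy–Schwarz, $(\sum_{i\in I}c_i)^2\le2m$. For $i\notin I$, swapping $X_i$ and $X_i'$ preserves $\mathcal H$ and the denominator, and flips the sign of $c_i$. The remaining sum may therefore be given independent random signs. Hoeffding's inequality and a union bound show that its maximal square has expectation at most $Cm$. ∎

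Put $\Lambda=\log(2N)$ and $\varepsilon^2=n^2\Lambda^3/(\rho N)$. Since $W_\rho\le1$ and $V\ge0$, we may assume $\varepsilon\le1$, which implies $N\ge n$. Constants in this proof depend only on $\tau$.

Replace the penalty $\frac n\tau(\cdot-\tau)_+$ by a $C^1$ function with derivative in $[0,n/\tau]$. This can be done with arbitrarily small uniform error, and the bounds below do not depend on the choice. It therefore suffices to treat the smoothed penalty.

**Step 1: interpolation.** We move from $P$ to $P_N$ while doubling the weight of the anchor. For $t\in[0,\pi/2]$, let

$$w_t=\cos^2t\;P+\sin^2t\;P_N,\qquad\rho_t=\rho\Big(\frac12+\frac t\pi\Big),\qquad G(t)=W_{\rho_t}(w_t;\bar\eta).$$

By (2), it is enough to bound $\mathbb E(G(\pi/2)-G(0))_+$.

Fix the pool. The supremum defining $G(t)$ is attained. Indeed, the $[0,1]$-valued functions are weakly sequentially compact in $L^2(w_t)$. The functional $F$ is weakly sequentially continuous, because tensor powers preserve weak convergence of bounded sequences. The functional $D$ is convex and norm-continuous, hence weakly lower semicontinuous.

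The $t$-derivative of $\Psi_{\rho_t}(w_t,\eta;\bar\eta)$ is bounded uniformly in $\eta$, so $G$ is Lipschitz. Fix $t\in(0,\pi/2)$ at which $G$ is differentiable, and fix a maximizer $\eta$. The function $s\mapsto G(s)-\Psi_{\rho_s}(w_s,\eta;\bar\eta)$ is nonnegative and vanishes at $t$. Hence $G'(t)$ can be computed with $\eta$ held fixed.

Write $w=w_t$, $\dot w=\sin(2t)(P_N-P)$, and

$$Q=(1-\rho_t)\,w\otimes\eta+\rho_t\,w\otimes\bar\eta,\qquad g=g_Q.$$

Let $\kappa\in[0,n/\tau]$ be the derivative of the penalty at the current point, and set

$$a(x,p)=g(x,p)-\kappa\,\ell(x,p).$$

Move $\eta$ along the segment toward any $\eta'$. Optimality, convexity of $\ell$ and monotonicity of the penalty give $w\,a[\eta']\le w\,a[\eta]$. Apply this to functions $\eta'$ that equal a rational constant on a measurable set and equal $\eta$ elsewhere. By continuity in $p$, it follows that $\eta(x)$ maximizes $a(x,\cdot)$ for $w$-almost every $x$. Thus, almost everywhere,

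$$\mu(x):=a(x,\eta(x))-a(x,\bar\eta(x))=\max_pa(x,p)-a(x,\bar\eta(x))\in[0,3n/\tau].$$

Lemma 3.2(a) now gives

$$G'(t)=\dot w\,g[\bar\eta]-\kappa\,\dot w\,\ell[\bar\eta]+(1-\rho_t)\,\dot w\mu-\frac\rho\pi\,w\mu. \tag{6}$$

The last term is nonpositive. It will absorb the fluctuation $\dot w\mu$.

**Step 2: approximation from a few batches.** Draw independent batches $B_1,B_2,\dots$ from $Q$ as follows. Each feature is a uniformly chosen pool point with probability $\sin^2t$, and a fresh draw from $P$ otherwise. The coins, indices and fresh draws, collectively denoted by $\omega$, are independent of the pool. Labels are then drawn from the conditional law under $Q$.

Write $\mathbb E_*$ for expectation given the pool, and let $\sigma(z)^2=\mathbb E_*h(z;B_1)^2$. Both mixture weights in $Q$ are at least $\rho/2$. Lemma 3.2(b) and Jensen's inequality therefore give

$$\|\sigma[\eta]\|_w^2+\|\sigma[\bar\eta]\|_w^2\le n/\rho. \tag{7}$$

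For $K\le2N/n$, let $g_K(z)$ and $\sigma_K(z)^2$ be the averages of $h(z;B_i)$ and $h(z;B_i)^2$ over $i\le K$. By (7),

$$\mathbb E_*\|g_K[\bar\eta]-g[\bar\eta]\|_w^2\le\frac n{\rho K},\qquad\|g[\bar\eta]\|_w^2\le\frac n\rho. \tag{8}$$

Approximating $\mu$ takes more care. Its definition maximizes over all labels, including those whose variance is not controlled by (7). We use confidence bounds.

Fix $x$. The variance of $h(z;B_1)^2$ is at most $n^2\sigma(z)^2$. By Bernstein's inequality, with conditional probability at least $1-8e^{-\Lambda}$, both points $z=(x,0),(x,1)$ satisfy

$$|g_K-g|\le C\big(\sigma\sqrt{\Lambda/K}+n\Lambda/K\big),\qquad|\sigma_K^2-\sigma^2|\le\sigma^2/2+Cn^2\Lambda/K.$$

Let $r_K=C_0(\sigma_K\sqrt{\Lambda/K}+n\Lambda/K)$, for a large absolute constant $C_0$. On this event,

$$|g_K-g|\le r_K\le C\big(\sigma\sqrt{\Lambda/K}+n\Lambda/K\big). \tag{9}$$

Round $\kappa$ down to a multiple $\kappa_K$ of $n/K$. Define $\mu_K(x)$ by truncating the following quantity to $[0,3n/\tau]$:

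$$\max_p\,(g_K-r_K-\kappa_K\ell)(x,p)-(g_K+r_K-\kappa_K\ell)(x,\bar\eta(x))-\frac nK.$$

On the event (9), we have $0\le\mu_K(x)\le\mu(x)$. Choosing $p=\eta(x)$ also gives

$$\mu-\mu_K\le2r_K[\eta]+2r_K[\bar\eta]+2n/K\quad\text{at }x.$$

For $A,B\ge0$ one has $\min(\mu,A+B)^2\le2A^2+2\mu B$. Hence, on the same event,

$$(\mu-\mu_K)^2\le\frac{C\Lambda}K\big(\sigma[\eta]^2+\sigma[\bar\eta]^2+n\mu\big)\quad\text{at }x.$$

The complementary event contributes at most $Cn^2e^{-\Lambda}\le Cn/K$ to the expectation. Integrating over $x$, and using (7) and $\mu\le3n/\tau$, we obtain

$$\mathbb E_*\|\mu-\mu_K\|_w^2\le\frac{Cn\Lambda}K\Big(\frac1\rho+w\mu\Big),\qquad\|\mu\|_w^2\le Cn\,w\mu. \tag{10}$$

**Step 3: chaining.** Let $J$ be the least integer with $2^J\ge N/n$. For $v\in\{g[\bar\eta],\mu\}$, let $v_j$ be its approximation above with $K=2^j$, and let $v_{-1}=0$.

The increment $v_j-v_{j-1}$ is determined by the first $2^j$ batches and by $\kappa_{2^j}$. Let $\mathcal H_j$ contain all possible increments, for both choices of $v$, as the labels in these batches and the rounded multiplier range over all their values. Then

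$$|\mathcal H_j|\le2\cdot2^{3n2^j}(2^j/\tau+1).$$

Given $\omega$, this family depends on at most $3n2^j$ pool points, whose indices are fixed. Here we use that $\bar\eta$ does not depend on the pool.

Let $M_j^2$ be the maximum in Lemma A.1 for $\mathcal H_j$, so that $\mathbb EM_j^2\le Cn2^j/N$. Define

$$\Sigma_t=2^{-J/2}+\sum_{j=0}^J2^{-j/2}(\mathbb E_*M_j^2)^{1/2}.$$

This is a measurable function of $t$ and the pool, and it does not involve the maximizer. By Minkowski's inequality,

$$\mathbb E\Sigma_t^2\le C\Lambda^2n/N. \tag{11}$$

Since $\sin^2(2t)(P+P_N)\le4w$, we have $|\dot wu|\le2M_j\|u\|_w$ for $u\in\mathcal H_j$, and $|\dot wu|\le3\|u\|_w$ for every bounded $u$. Therefore

$$|\dot wv|\le2\sum_{j=0}^JM_j\|v_j-v_{j-1}\|_w+3\|v-v_J\|_w.$$

The left side does not depend on the batches. Apply $\mathbb E_*$, Cauchy–Schwarz, (8) and (10) to get

$$|\dot w\,g[\bar\eta]|+|\dot w\mu|\le C\Sigma_t\sqrt{n\Lambda\,(1/\rho+w\mu)}.$$

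Now use $C\Sigma_t\sqrt{n\Lambda\,w\mu}-\frac\rho\pi w\mu\le C'\Sigma_t^2n\Lambda/\rho$ in (6). For almost every $t$,

$$G'(t)\le C\Sigma_t\sqrt{\frac{n\Lambda}\rho}+C\Sigma_t^2\frac{n\Lambda}\rho+\frac n\tau\big|(P_N-P)\ell[\bar\eta]\big|.$$

The right side is nonnegative. By (11), its expectation is at most $C(\varepsilon+\varepsilon^2+n/\sqrt N)\le C\varepsilon$. Integrating over $t$ completes the proof. ∎

### A.4 Proof of Proposition 3.3

Put $\gamma=n^2\rho/T$ and

$$D_i=D(P,\eta_i),\qquad F_i=F\Big(P,\eta+\frac\rho T\sum_{j\le i}(\eta_j-\eta)\Big),\qquad\Phi_i=P\,\mathrm{kl}(\eta\|q_i).$$

Then $\Phi_0\le\log2$ and $\Phi_T\ge0$. Let $\mathbb E_i$ denote expectation given the first $i-1$ rounds. These rounds determine $\eta_i$, $D_i$ and $F_i$.

**The divergence step.** By induction, $q_{i-1}$ and $\eta_i$ take values in $(0,1)$, because $\mathrm{kl}(\cdot\|q)$ has infinite slope at both endpoints. The optimality condition in step 1 says that $\operatorname{logit}q_{i-1}-\operatorname{logit}\eta_i$ is a subgradient of $\frac{\lambda_{i-1}}n\ell(x,\cdot)$ at $\eta_i$. Hence, pointwise,

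$$\begin{aligned}\frac{\lambda_{i-1}}n(\ell[\eta]-\ell[\eta_i])&\ge(\operatorname{logit}q_{i-1}-\operatorname{logit}\eta_i)(\eta-\eta_i)\\&=\mathrm{kl}(\eta\|\eta_i)+\mathrm{kl}(\eta_i\|q_{i-1})-\mathrm{kl}(\eta\|q_{i-1}).\end{aligned}$$

Integrate and use $D(P,\eta)\le\tau$. Then square the update in step 2. This gives

$$\Phi_{i-1}-P\,\mathrm{kl}(\eta\|\eta_i)\ge\frac{\lambda_{i-1}}n(D_i-\tau)\ge\frac12\mathbb E_i(\lambda_i^2-\lambda_{i-1}^2)-\frac1{2n^2}. \tag{12}$$

**The gradient step.** Suppose that a batch is drawn in round $i$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,

$$\mathrm{kl}(\eta\|\eta_i)-\mathrm{kl}(\eta\|q_i)=\Big(\log\big(1+\tfrac h{2n}\big)\Big)[\eta]-\log\Big(1+\tfrac{h[\eta_i]}{2n}\Big)\ge\frac{h[\eta]-h[\eta_i]}{2n}-\frac{(h^2)[\eta]}{4n^2}.$$

By Lemma 3.2(a), the mean of $P(h[\eta]-h[\eta_i])$ over $U$ and $B$ is exactly $\frac T\rho(F_{i-1}-F_i)$. The law (3) is at least $\frac12P\otimes\eta$ as a measure, so by Lemma 3.2(b) the mean of $P(h^2)[\eta]$ is at most $n$. A batch is drawn with probability $1/n$, and therefore

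$$P\,\mathrm{kl}(\eta\|\eta_i)-\mathbb E_i\Phi_i\ge\frac{F_{i-1}-F_i}{2\gamma}-\frac1{4n^2}. \tag{13}$$

Add (12) and (13), sum over $i\le T\le n^2$, and take expectations:

$$\mathbb E(F_0-F_T)+\gamma\,\mathbb E\lambda_T^2\le\gamma\,(2\log2+3/2)\le3\gamma. \tag{14}$$

**The penalty.** By convexity and $D(P,\eta)\le\tau$, the penalty in $\Psi_\rho(P,\eta;\bar\eta)$ is at most

$$\frac\gamma\tau\Big(\frac1n\sum_{i\le T}(D_i-\tau)\Big)_+\le\frac\gamma\tau(\lambda_T+|S|).$$

Here $nS$ is the sum over rounds of the martingale differences $\ell(X,\eta_i(X))-D_i$ from step 2. Thus $\mathbb E|S|\le\sqrt T/n\le1$. Using $\lambda_T/\tau\le\lambda_T^2+1/(4\tau^2)$ and (14),

$$F(P,\eta)-\mathbb E\Psi_\rho(P,\eta;\bar\eta)\le\gamma\Big(3+\frac1{4\tau^2}+\frac1\tau\Big)\le\frac{5\gamma}{\tau^2}.\qquad∎$$

### A.5 Proof of Theorem 3.4

Define the anchors and $\widehat V$ using an unlimited stream of labeled examples. The anchors are then i.i.d. and independent of the pool. They agree with the actual anchors unless the labeled sample runs out, in which case $\psi=0$. This can happen only if $T\ge n$, and then Markov's inequality bounds its probability by $4RT/(L-n)\le\zeta$.

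**Size.** Suppose $D(P,\eta)\le\tau$, and write $F=F(P,\eta)$. If $F\le\alpha+4\zeta$, then

$$\mathbb E\psi\le(1-\delta/2)(1+\delta/2)\alpha\le\alpha.$$

Now suppose $F>\alpha+4\zeta$. Each anchor satisfies $\mathbb E\Psi_\rho(P,\eta;\bar\eta_r)\ge F-\zeta$. For $T\ge n$ this is Proposition 3.3. For the anchor $\hat\eta$, the penalty vanishes and the rejection probability changes by at most $n\rho\le\zeta$.

Since $\Psi_\rho\le1$, Markov's inequality applied to $1-\Psi_\rho$ gives $\mathbb P(\Psi_\rho\ge F-2\zeta)\ge\zeta/2$. By the choice of $R$, some anchor meets this bound with probability at least $1-\zeta$. Condition on the anchors, and let $\bar\eta$ be the first one that does.

For any fixed $\eta'$, the V-statistic $F(P_N,\eta')$ is within $n^2/(2N)$ of the corresponding U-statistic. The latter has mean $F(P,\eta')$ and variance at most $n/N$. The argument of the penalty is an average of variables with range at most $1$. Thus

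$$\mathbb E\big|\Psi_\rho(P_N,\eta;\bar\eta)-\Psi_\rho(P,\eta;\bar\eta)\big|\le\frac{n^2}{2N}+\sqrt{\frac nN}+\frac n{\tau\sqrt N}\le\zeta^2$$

for large $C_*$, because $N\ge C_*n^2$. With probability at least $1-2\zeta$ we therefore have $\widehat V\ge F-3\zeta>\alpha+\zeta$. Hence $\mathbb E\psi\le2\zeta\le\alpha$.

**Power.** Suppose $V(P)\le\alpha$, and let $\eta$ be arbitrary. Apply Proposition 3.1 conditionally on each anchor. Since $\rho\ge cL/n^2$, Markov's inequality and a union bound give

$$\mathbb P(\widehat V>\alpha+\zeta)\le C\sqrt{\frac{n^4\log^3(2N)}{LN}},$$

with constants depending only on $\alpha,\delta,\tau$.

Write $LN=An^4\log^3(2n)$ with $A\ge C_*$. Then $\log(2N)\le\log A+C\log(2n)$, so the right side is at most $C\sqrt{(1+\log A)^3/A}$. This is at most $\zeta$ for large $C_*$. It follows that

$$\mathbb E\psi\ge F(P,\eta)-\delta/2-2\zeta\ge F(P,\eta)-\delta.\qquad∎$$

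### A.6 Proof of Theorem 4.1

We use integers $m\ge2$ and $k$, and numbers $\Gamma>0$ and $\beta\in(0,1/3]$. In Step 4 they are chosen so that

$$\ell(p)\ge\ell(0)\big(1-\Gamma p-2^{-m-1}\beta\big)\quad\text{for all }p\in[0,1], \tag{15}$$

$$n\le k\le\frac{\alpha\beta n^2}{4^{m+2}m^2\Gamma^2}, \tag{16}$$

$$(mL)^m\le k^{m-1},\qquad\nu:=\frac{18\cdot2^mN\beta^2}k\to0\quad\text{as }n\to\infty. \tag{17}$$

**Step 1: the construction.** A *literal* is a pair $(v,s)$ consisting of a variable $v\in\{1,\dots,k\}$ and a sign $s\in\{\pm1\}$. Let $\mathcal X$ be the set of $m$-tuples $x=((v_j,s_j))_{j\le m}$ of literals, and let $P$ be uniform on $\mathcal X$. For $\theta\in\{\pm1\}^k$, put

$$A_\theta=\{x:s_j=\theta_{v_j}\text{ for all }j\},\qquad\chi_\theta(x)=\prod_{j\le m}s_j\theta_{v_j}.$$

Then $P(A_\theta)=2^{-m}$, $P\chi_\theta=0$, and $\chi_\theta=1$ on $A_\theta$. With $b=(1+\beta)/2$, define

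$$\tau=\ell(0)\big(1-2^{-m}(1+\beta)\big),\qquad\eta_\theta=b\,\mathbb I_{A_\theta}.$$

Since $D(P,\eta_\theta)\ge\ell(0)(1-2^{-m})>\tau$, each $\eta_\theta$ is an alternative.

The test $\phi$ selects one of the $m$ literals uniformly at random from each example with $Y=1$. It rejects unless two selected literals *conflict*, meaning that they have the same variable and opposite signs. Under $\eta_\theta$ no conflict can occur, so the power is $1$.

**Step 2: the model-X level.** For any $\eta$, let $\xi(v,s)\in[0,1]$ be $2k$ times the probability that a draw from $P\otimes\eta$ has $Y=1$ and selected literal $(v,s)$. Put

$$\mathfrak c(\eta)=\frac1k\sum_v\xi(v,+1)\,\xi(v,-1).$$

We claim that

$$P\eta\le2^{-m}+m^22^{m-1}\mathfrak c(\eta). \tag{18}$$

To prove this, let $t=2^{-m}/m$. Discard both literals of each variable whose two values of $\xi$ are at most $t$, and let $u$ be the fraction of such variables. For every other variable, discard the literal with the smaller $\xi$. That value is at most $\xi(v,+1)\xi(v,-1)/t$.

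The tuples with no discarded literal have probability $((1-u)/2)^m\le2^{-m}(1-u)$. The probability that $Y=1$ and the tuple contains a discarded literal is at most

$$\frac m{2k}\sum_{(v,s)\text{ discarded}}\xi(v,s)\le mut+\frac{m\,\mathfrak c(\eta)}{2t}.$$

Adding the two bounds proves (18).

Now suppose $D(P,\eta)\le\tau$, and let $\eta'=\min(1,\Gamma\eta)$. By (15) and $\ell\ge0$,

$$\tau\ge\ell(0)\big(1-P\eta'-2^{-m-1}\beta\big),$$

so $P\eta'\ge2^{-m}(1+\beta/2)$. Apply (18) to $\eta'$ and use $\mathfrak c(\eta')\le\Gamma^2\mathfrak c(\eta)$ to obtain

$$\mathfrak c(\eta)\ge\frac\beta{4^mm^2\Gamma^2}.$$

Let $H$ be the number of conflicting pairs in the sample. Then $\mathbb EH=\binom n2\mathfrak c(\eta)/(2k)$. Given a conflicting pair, a third example conflicts with a specified member of it with probability at most $1/(2k)$. Disjoint pairs are independent, so $\mathrm{Var}\,H\le(1+n/k)\mathbb EH\le2\mathbb EH$. By Chebyshev's inequality and (16),

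$$F(P,\eta)=\mathbb P(H=0)\le\frac{16k}{n^2\,\mathfrak c(\eta)}\le\alpha.$$

This proves the first assertion.

**Step 3: nulls that imitate the alternatives.** Let

$$P_\theta=(1+\beta\chi_\theta)P,\qquad\eta_\theta^0=\tfrac12\mathbb I_{A_\theta}.$$

Then $D(P_\theta,\eta_\theta^0)=\tau$, so a distribution-free test rejects with probability at most $\alpha$ under each of these laws. Let $\theta$ be uniform. It suffices to show that the resulting laws of the whole data set, under $(P,\eta_\theta)$ and under $(P_\theta,\eta_\theta^0)$, are at total variation distance $o(1)$.

With $\beta'=\beta/(1-b)\le3\beta$, a comparison of the masses at $(x,0)$ and $(x,1)$ shows that

$$\begin{aligned}P\otimes\eta_\theta&=b\,(P\otimes\mathbb I_{A_\theta})+(1-b)\,(P\otimes0),\\P_\theta\otimes\eta_\theta^0&=b\,(P\otimes\mathbb I_{A_\theta})+(1-b)\,\big((1+\beta'\chi_\theta)P\otimes0\big).\end{aligned}$$

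Reveal which labeled examples come from the first component, those examples themselves, and the coordinates of $\theta$ on the set $S$ of variables they contain. This information has the same law in both experiments. Given it, $|S|\le mL$ and the other coordinates of $\theta$ are independent and uniform.

What remains is a list of at most $L+N\le2N$ features. In the first experiment they are independent and uniform. In the second, given $\theta$, they are independent with densities $1+\beta_i\chi_\theta$, where $\beta_i\le3\beta$.

Let $\theta'$ be a conditionally independent copy of $\theta$, and put $O=\frac1k\sum_v\theta_v\theta_v'$. Since $P(\chi_\theta\chi_{\theta'})=O^m$, the second moment of the conditional likelihood ratio is

$$\mathbb E\prod_i(1+\beta_i^2O^m)\le\mathbb E\exp(18N\beta^2|O|^m).$$

Write $O=|S|/k+O'$. Then $|O'|\le1$, and $\sqrt k\,O'$ is a Rademacher sum with variance at most $1$. By (17), $|O|^m\le2^m(1/k+O'^2)$. The second moment is therefore at most

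$$e^\nu\,\mathbb E\exp(\nu kO'^2)\le e^\nu(1-2\nu)^{-1/2}\to1,$$

uniformly in the revealed information. The total variation distance tends to zero. Hence the power of a distribution-free test, averaged over $\theta$, is at most $\alpha+o(1)$.

**Step 4: the parameters.** In case (a), take

$$m=\lceil\sqrt{\log n}\rceil+1,\qquad k=\lceil(mL)^{m/(m-1)}\rceil,\qquad\Gamma=2C_f\log n,$$

and define $\beta$ by equality on the right of (16). The inequality $p\log(e/p)\le2p\log n+n^{-2}$, together with (5), gives (15) for large $n$. Since $L\le n^2$, we have $k\le Le^{O(\sqrt{\log n})}$, and hence

$$\beta\le\frac L{n^2}\,e^{O(\sqrt{\log n})},\qquad\nu\le\frac{LN}{n^4}\,e^{O(\sqrt{\log n})}.$$

As $L^2\le LN\le n^4e^{-C\sqrt{\log n}}$, both quantities tend to zero when $C$ is large enough.

In case (b), fix an integer $m>\max(2,2/\epsilon)$ and take $\beta=1/3$. Continuity of $\ell$ at zero and $\ell\ge0$ give a constant $\Gamma$ satisfying (15). Let $k$ be the largest integer allowed by (16), so that $k\asymp n^2$. Then (17) follows from $L\le N\le n^{2-\epsilon}$. Since $m$ and $\beta$ are fixed, so are the tolerance and the separation. ∎
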